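# Smoothed Learning of Juntas, Decision Trees and DNF under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the smoothed analysis of PAC learning from product distributions to arbitrary distributions on the Boolean cube. Each input bit passes through a binary channel whose two flip rates are small and chosen at random. The learner sees only random labeled examples and knows neither the distribution nor the channel. We show that $k$-juntas can be identified in time $\mathrm{poly}(n)\,2^{O(k^2)}$ and that $s$-term DNF formulas can be learned in time $\mathrm{poly}(n)\,s^{O(\log s)}$. Both problems are therefore fixed-parameter tractable under every smoothed distribution. Polynomial-size decision trees can be learned in time $n^{O(\sqrt{\log n})}$, and in polynomial time if examples from $O(\log\log n)$ independently smoothed sources are available. The algorithms fit no model of the input distribution. They screen monomials with a reference matrix that dominates the true second-moment matrix and does not depend on the imbalance between the flip rates.

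## 1. Introduction

Learning a function of a few relevant variables from random examples is a basic problem in computational learning theory. Exhaustive search learns a $k$-junta on $n$ bits in time $n^{O(k)}$. Even under the uniform distribution, known algorithms improve only the constant in this exponent (Mossel et al., 2004; Valiant, 2015). Decision trees and DNF formulas inherit this difficulty, and their distribution-free versions are hard under cryptographic assumptions (Daniely and Vardi, 2021; Vardi, 2026).

Smoothed analysis removes the difficulty for product distributions. Kalai, Samorodnitsky and Teng (2009) showed that a small random change in the coordinate means makes decision trees and DNF formulas learnable in polynomial time. They asked whether the analysis extends beyond product distributions. Chandrasekaran and Klivans (2025) obtained such an extension for juntas under Markov random fields with a sparse dependency graph. Their algorithm conditions on the neighbors of each variable, so the graph must be known or learned first.

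An arbitrary distribution poses two problems. First, irrelevant variables may all be correlated with the label, and there may be no learnable model that explains these correlations. Second, a correction computed from the data depends on the perturbation. It could therefore cancel the small signal that the perturbation creates.

We address both problems with one matrix. A centered moment of distinct coordinates is unchanged when the channel shifts the means. The shift enters the second-moment matrix of the centered monomials only through repeated coordinates. We replace each repeated factor by a constant. The resulting matrix dominates the true one, so regression with it yields few large coefficients. It is also independent of the shift. Each coefficient is then a polynomial of degree at most two in every shift parameter, and one term of this polynomial cannot be cancelled. Our contributions are as follows.

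- *Screening under any distribution.* We construct a statistic for each candidate monomial. The squares of these statistics sum to at most one, and relevant monomials have large statistics with high probability (Proposition 4).
- *Fixed-parameter tractability.* Juntas, decision trees and DNF formulas are learnable under every smoothed distribution with an exponent of $n$ that is an absolute constant (Corollaries 8 and 10, Theorem 11). The time is polynomial for size $2^{O(\sqrt{\log n})}$.
- *Trees of polynomial size.* A single perturbation reduces the time from $n^{O(\log n)}$ to $n^{O(\sqrt{\log n})}$. With $O(\log\log n)$ independent perturbations, the time is polynomial (Corollaries 8 and 9).

We do not obtain polynomial time for polynomial-size trees from a single perturbation. For polynomial-size DNF, our bound does not improve on enumeration. Table 1 compares the bounds for constant accuracy, confidence and smoothing level. A $k$-junta is a tree of size $s=2^k$.

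| Method | Input distribution | Target | Time |
|---|---|---|---|
| Ehrenfeucht and Haussler (1989) | arbitrary | trees | $n^{O(\log s)}$ |
| Enumeration, as in Verbeurgt (1990) | smoothed arbitrary | DNF | $n^{O(\log s)}$ |
| Kalai et al. (2009) | smoothed product | trees, DNF | $\mathrm{poly}(n,s)$ |
| Chandrasekaran and Klivans (2025) | smoothed Markov random field of bounded width, known graph of degree $d$ | juntas | $\mathrm{poly}(n,2^{k+d})$ |
| Theorem 11 | smoothed arbitrary | DNF | $\mathrm{poly}(n)\,s^{O(\log s)}$ |
| Corollary 8 | smoothed arbitrary | trees | $\mathrm{poly}(n)\,s^{O(\min\{\log s,\sqrt{\log n}\})}$ |
| Corollary 9 | $O(\log\log s)$ smoothed arbitrary sources | trees | $\mathrm{poly}(n,s)$ |

*Table 1: Running times for learning from random examples.*

### 1.1 Related Work

*Smoothed learning.* Mossel et al. (2004) observed that juntas are easy to learn under most product distributions. Kalai and Teng (2008) and Kalai et al. (2009) developed the smoothed model. They grow a list of monomials and use polynomial anti-concentration to show that subsets of important monomials stay on the list. We follow this plan, and Lemma 13 extends their anti-concentration lemma to individual degree two. Their bound on the list size comes from Parseval's identity for a product measure. Later work on product distributions includes Feldman (2012), Brutzkus et al. (2020) and Cornacchia et al. (2025). Arpe and Mossel (2010) learn juntas from several product distributions.

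*Dependent inputs.* The closest result is that of Chandrasekaran and Klivans (2025). They perturb the external field of a graphical model, whereas we perturb a noise channel. Both operations shift the means when the coordinates are independent, but they differ in general. Chandrasekaran et al. (2026) and Feng et al. (2026) obtain low-degree learning algorithms for structured dependent distributions. Membership queries allow trees or DNF formulas to be learned under other non-product distributions (Bshouty, 1995; Awasthi et al., 2013; Heidari and Khardon, 2025). Our algorithms make no queries. The label is a function of the perturbed input, unlike in learning with attribute noise (Bshouty et al., 2003).

*Screening and approximation.* Ridge-type and spectral corrections for correlated features are familiar in linear regression (Wang and Leng, 2016; Ćevid et al., 2020; Kelner et al., 2023). The new ingredient here is a correction that is invariant under the random shift. Lemma 5 extends the sparse Fourier approximation of trees by Kushilevitz and Mansour (1993) to our distributions. Lemma 6 extrapolates in a complex noise parameter, a device also used in population recovery (Moitra and Saks, 2013).

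### 1.2 Outline

Section 2 defines the model and the algorithm. Section 3 states the guarantees. Section 4 compares the method with screening by correlation and discusses the role of the perturbation. Section 5 lists open problems. All proofs are in the appendix.

## 2. Problem Formulation

### 2.1 Preliminaries

*Notation.* Let $n\ge3$. Logarithms are natural unless a base is shown. For a vector $x$ and $A\subseteq[n]$, write $x^A=\prod_{i\in A}x_i$. We identify a function on $\{-1,1\}^n$ with its multilinear extension $f(x)=\sum_V\hat f(V)x^V$, and put

$$\partial_Tf(x)=\sum_{V\supseteq T}\hat f(V)\,x^{V\setminus T}.$$

A conjunction of length $d$ has indicator $\prod_{i\in L}(1+e_ix_i)/2$, where $|L|=d$ and $e_i\in\{-1,1\}$. The absolute values of its coefficients sum to one. The symbol $\preceq$ denotes the positive semidefinite order. Constants in $O_\sigma(\cdot)$ depend only on $\sigma$, and constants in $O(\cdot)$ are absolute. Running time counts examples and arithmetic operations.

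**Definition 1 (Target class).** Let $\mathcal C_s$ be the class of functions $f:\{-1,1\}^n\to[-1,1]$ that are linear combinations of at most $s$ conjunction indicators with coefficients in $[-1,1]$.

This class contains all decision trees with at most $s$ leaves and leaf values in $[-1,1]$, regardless of depth. Every $f\in\mathcal C_s$ satisfies $\sum_V|\hat f(V)|\le s$.

### 2.2 Smoothed Distributions

Fix a smoothing level $\sigma\in(0,1/4]$.

**Definition 2 (Smoothed source).** A random channel is a vector $\theta=(a_i,b_i)_{i\le n}$ with independent entries

$$a_i\sim\mathrm{Unif}[1-4\sigma,\,1-2\sigma],\qquad b_i\sim\mathrm{Unif}[-\sigma,\sigma].$$

Let $D$ be any distribution on $\{-1,1\}^n$. Draw $Z\sim D$. Given $Z$, draw independent bits $X_i\in\{-1,1\}$ with means

$$p_i=a_iZ_i+b_i .$$

The law of $X$ is denoted by $D_\theta$. A smoothed source for $f$ supplies independent examples $(X,Y)$ with $X\sim D_\theta$, $Y\in[-1,1]$ and $\mathbb E[Y\mid X]=f(X)$.

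Thus bit $i$ is flipped with probability $(1-a_i-b_iZ_i)/2\in[\sigma/2,5\sigma/2]$. The parameter $b_i$ is the imbalance between the two flip rates. We always have $|p_i|\le1-\sigma$.

The distribution $D$ and the target $f$ are fixed first. The channel is then drawn once and used for all examples from that source. The learner observes neither $Z$ nor $\theta$. We write $\mathbb E$ and $\mathbb P$ for averages over an example with $\theta$ fixed, and $\Pr_\theta$ for probability over the channel. When several sources are used, they share $f$ and have independent channels. Their base distributions may differ.

### 2.3 Build the Reference Matrix

Let $m=\mathbb EX$ and $W=X-m$. For a family $\mathcal D$ of subsets of $[n]$, define

$$c_A=\mathbb E[YW^A],\qquad G_{AB}=5^{|A\cap B|}\,\mathbb E\big[W^{A\triangle B}\big],\qquad A,B\in\mathcal D. \tag{1}$$

The reference matrix $G$ is obtained from $\mathbb E[W^AW^B]$ by replacing each factor $W_i^2$ with $5$. It is positive semidefinite by Lemma 14. The screening statistics are

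$$\beta=(I+G)^{-1}c. \tag{2}$$

### 2.4 Screen the Monomials

We apply (2) to families whose members all have the same size.

**Lemma 3.** Suppose $\mathcal D$ consists of sets of size at most $k$, and let $\tau,\eta\in(0,1)$. In time $\mathrm{poly}(n,|\mathcal D|,2^k,1/\tau,\log(1/\eta))$, one can compute $\hat\beta$ such that $\|\hat\beta-\beta\|_2\le\tau$ with probability at least $1-\eta$.

The procedure $\mathrm{Screen}(\mathcal D,\tau)$ computes this estimate and returns $\{A:|\hat\beta_A|\ge\tau\}$. It aborts if the estimate cannot be formed or if more than $4/\tau^2$ sets would be returned.

### 2.5 Fit the Predictor

Screening finds pieces of the important monomials. The algorithm joins these pieces and fits a polynomial on the resulting list. The degree $k$ is given by Lemma 5, and the threshold $\tau$ by (11).

**Algorithm 1: Screening with a reference matrix**

*Input:* integers $t,q,R$ and access to $R$ smoothed sources.

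1. Let $\mathcal D_1$ consist of all nonempty subsets of $[n]$ of size at most $t$.
2. For $e=1,\dots,R$:
   - For each $j\le k$, run $\mathrm{Screen}(\{A\in\mathcal D_e:|A|=j\},\tau)$ on source $e$. Let $\mathcal L_e$ collect the outputs.
   - Let $\mathcal D_{e+1}$ consist of the nonempty unions of at most $q$ members of $\mathcal L_e$ that have size at most $k$.
3. Using fresh examples from source $R$, minimize the empirical squared loss over
$$h_w(x)=\sum_{T\in\mathcal D_{R+1}\cup\{\emptyset\}}w_Tx^T,\qquad\|w\|_1\le s.$$
4. Return the fitted polynomial.

The case $R=1$ is the usual smoothed setting, with a single distribution.

## 3. Complexity Analysis

### 3.1 Guarantees for Screening

The following proposition applies to every bounded target.

**Proposition 4.** Let $f:\{-1,1\}^n\to[-1,1]$, and let $\mathcal D$ be a family of nonempty sets of equal size, chosen independently of $\theta$.

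(i) For every channel, $\|\beta\|_2\le1$.

(ii) For every $A\in\mathcal D$, $T\supseteq A$ and $\eta\in(0,1)$,

$$\Pr_\theta\Big\{|\beta_A|<\eta^4\Big(\frac{\sigma^2}{192}\Big)^{|T|}\,\big|\mathbb E\,\partial_Tf(X)\big|\Big\}\le\eta. \tag{3}$$

Part (i) plays the role of Parseval's identity. Part (ii) says that a large mean derivative is visible from each of its subsets. Neither bound depends on $n$, $D$ or $|\mathcal D|$. The proof is in Appendix A.2.

If the estimate in Lemma 3 is accurate, then $\|\hat\beta\|_2\le2$. In that case Screen does not abort, and it retains every $A$ with $|\beta_A|\ge2\tau$.

The next two lemmas identify the sets that must be found and show that their mean derivatives are large.

**Lemma 5.** For $s\ge1$ and $\varepsilon\in(0,1)$, there are explicit $k\geq 2$ and $\gamma\in(0,1)$, with $k+\log(1/\gamma)=O_\sigma(\log(2s/\varepsilon))$, such that the following holds. For $f\in\mathcal C_s$, put

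$$\mathcal T=\{T:|T|\le k,\ |\hat f(T)|\ge\gamma\},\qquad f_{\mathcal T}(x)=\sum_{T\in\mathcal T}\hat f(T)x^T.$$

Then $|\mathcal T|\le s/\gamma$, and $\mathbb E(f(X)-f_{\mathcal T}(X))^2\le\varepsilon/4$ for every $D$ and every channel.

**Lemma 6.** There is a constant $C_\sigma$ with the following property. If $f\in\mathcal C_s$, $\gamma,\eta\in(0,1)$ and $|\hat f(T)|\ge\gamma$, then for every $D$,

$$\Pr_\theta\Big\{|\mathbb E\,\partial_Tf(X)|<\Big(\frac{\gamma\eta}{2s}\Big)^{C_\sigma}\Big\}\le\eta.$$

### 3.2 Explicit Running Times

For $\varepsilon,\delta\in(0,1)$, write $\Lambda=\log(2s/(\varepsilon\delta))$. Success probabilities below are over the channels and the examples.

**Theorem 7.** Let $f\in\mathcal C_s$, and take $k$ from Lemma 5. Let $t,q,R\in\{1,\dots,k\}$ satisfy $tq^R\ge k$. For arbitrary base distributions, Algorithm 1 runs in time

$$n^{O(t)}\exp\big(O_\sigma(q\Lambda)\big).$$

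With probability at least $1-\delta$, its output satisfies $\mathbb E(h(X)-f(X))^2\le\varepsilon$ under source $R$.

If $f$ takes values in $\{-1,1\}$, then $\mathrm{sign}\,h$ has classification error at most $\varepsilon$. The proof is in Appendix A.5. Two choices of the parameters are of particular interest.

**Corollary 8 (One source).** Under every smoothed distribution, $\mathcal C_s$ can be learned to squared error $\varepsilon$, with probability at least $1-\delta$, in time

$$n^{O(1)}\exp\Big(O_\sigma\big(\Lambda\min\{\Lambda,\sqrt{\log n}\}\big)\Big).$$

For fixed $\sigma$, this is polynomial when $\Lambda=O(\sqrt{\log n})$. It is $n^{O(\sqrt{\log n})}$ when $s$, $1/\varepsilon$ and $1/\delta$ are polynomial in $n$.

**Corollary 9 (Several sources).** From $\lceil\log_2k\rceil=\log_2\log(2s/\varepsilon)+O_\sigma(1)$ smoothed sources, $\mathcal C_s$ can be learned with the same guarantee in time $n^{O(1)}(2s/(\varepsilon\delta))^{O_\sigma(1)}$.

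Boolean juntas can be recovered exactly.

**Corollary 10 (Juntas).** Let $f$ be a $\{-1,1\}$-valued function of $k$ coordinates. From one smoothed source, its relevant coordinates and truth table can be identified with probability at least $0.99$ in time

$$n^{O(1)}\,2^{O_\sigma(k\min\{k,\sqrt{\log n}\})}.$$

A DNF formula need not belong to $\mathcal C_s$ for any comparable $s$. Screening single variables nevertheless finds enough coordinates to approximate it.

**Theorem 11 (DNF).** Under every smoothed distribution, $s$-term DNF formulas can be learned from one source to classification error $\varepsilon$, with probability at least $1-\delta$, in time

$$n^{O(1)}\exp\big(O_\sigma(\Lambda\log(2s/\varepsilon))\big).$$

The proof is in Appendix A.6. Without smoothing, DNF formulas with any superconstant number of terms are hard to learn in polynomial time, assuming local pseudorandom generators with polynomial stretch (Daniely and Vardi, 2021).

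## 4. Comparisons

### 4.1 Screening by Correlation

If $D$ is a product distribution, then $G$ is diagonal. The statistic $\beta_A$ is a rescaled correlation, and Screen reduces to the test used for smoothed product distributions. For dependent inputs, correlation alone may discard nothing.

**Proposition 12.** Let $\sigma\le1/8$ and $3\le k<n$. There are a distribution $D$ and a $k$-junta with values in $[-1,1]$ such that, for every channel, $k-1$ relevant coordinates satisfy $|c_{\{i\}}|\le\sigma^{k-2}/2$, while all irrelevant coordinates satisfy $c_{\{i\}}\ge1/8$.

In this example, any correlation threshold that keeps the relevant coordinates keeps all $n$ coordinates. The factor $(I+G)^{-1}$ is what bounds the size of the list.

The true second-moment matrix would also give Proposition 4(i). However, it depends on $b$, so the resulting statistics would be rational functions of $b$ whose degree could grow with $|\mathcal D|$. The reference matrix gives both parts of the proposition.

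### 4.2 Symmetric Noise

Some imbalance between the flip rates is needed for algorithms of this kind. If $b=0$ and $D$ is uniform, then $D_\theta$ is uniform for every $a$. The statistical query lower bound of $n^{\Omega(k)}$ for parities on $k$ variables then applies (Blum et al., 1994). Our algorithms use examples only to estimate expectations, so they are subject to this bound.

### 4.3 One Source and Several Sources

Proposition 4(ii) requires the candidate family to be independent of the channel. The family $\mathcal D_1$ has this property, but $\mathcal D_2$ depends on the labels of the first source. This is the only reason that Algorithm 1 uses a new source in each round.

With $R$ sources, the choice $t=q=\lceil k^{1/(R+1)}\rceil$ gives time $n^{O((\log n)^{1/(R+1)})}$ for polynomial-size trees and fixed $\sigma$. We do not know whether a single source can be reused.

## 5. Conclusion

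We showed that a small random channel makes juntas, decision trees and DNF formulas fixed-parameter tractable under every input distribution. For trees of polynomial size, one perturbation gives time $n^{O(\sqrt{\log n})}$, and $O(\log\log n)$ perturbations give polynomial time. No independence, sparsity or mixing condition is imposed on the base distribution.

Polynomial time from one perturbation remains open for $O(\log n)$-juntas, and hence for polynomial-size trees and DNF formulas. It would also be useful to find an invariant reference matrix for perturbations of the external field.

## Appendix A

Throughout the appendix, put

$$U_i=p_i-m_i=a_i(Z_i-\mathbb EZ_i).$$

Then $|U_i|\le2$, and $U_i$ does not depend on $b$. For multilinear $g$, conditional independence gives $\mathbb E[g(X)\mid Z]=g(p)$.

### A.1 Preliminary Lemmas

**Lemma 13.** Let $u_1,\dots,u_d$ be independent and uniform on $[-\sigma,\sigma]$. Let $Q$ be a real polynomial of degree at most two in each variable, and let $\kappa$ be any of its coefficients. For $\eta\in(0,1)$,

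$$\Pr\big\{|Q(u)|<\eta^4(\sigma^2/32)^d|\kappa|\big\}\le\eta.$$

*Proof.* We may assume $\kappa\ne0$. By Markov's inequality, it suffices to show

$$\mathbb E_u|Q(u)|^{-1/4}\le(32/\sigma^2)^{d/4}|\kappa|^{-1/4}. \tag{4}$$

The case $d=0$ is immediate. Let $d=1$ and $u=\sigma v$. Factor $Q(\sigma v)=\omega\,\ell_1(v)\ell_2(v)$ over $\mathbb C$, where each $\ell_j$ is affine, possibly constant, and its larger coefficient has modulus one. Every coefficient of the product has modulus at most $2|\omega|$. Hence $|\omega|\ge\sigma^2|\kappa|/2$.

If the slope of $\ell_j$ has modulus one, then $|\ell_j(v)|\ge|v-v_0|$ for some real $v_0$. Otherwise $|\ell_j(v)|\ge1-|v|$. In both cases $\mathbb E_v|\ell_j(v)|^{-1/2}\le2$. Cauchy–Schwarz gives $\mathbb E_u|Q|^{-1/4}\le2|\omega|^{-1/4}$, which implies (4).

For $d>1$, write $Q=\sum_{j=0}^2Q_j(u_1,\dots,u_{d-1})u_d^j$, and choose $j$ such that $\kappa$ is a coefficient of $Q_j$. Integrating over $u_d$ gives

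$$\mathbb E_u|Q|^{-1/4}\le(32/\sigma^2)^{1/4}\,\mathbb E_u|Q_j|^{-1/4}.$$

Induction completes the proof. ∎

**Lemma 14.** The matrix $G$ does not depend on $b$, and $cc^\top\preceq G$.

*Proof.* Given $Z$, the variables $W_i$ are independent, with mean $U_i$ and second moment $U_i^2+1-p_i^2\le5$. Thus $\mathbb EW^{A\triangle B}=\mathbb EU^{A\triangle B}$, which does not depend on $b$.

Define

$$K_i=\begin{pmatrix}1&U_i\\U_i&U_i^2+1-p_i^2\end{pmatrix},\qquad K_i'=\begin{pmatrix}1&U_i\\U_i&5\end{pmatrix}.$$

Then $0\preceq K_i\preceq K_i'$. Replacing one factor at a time gives $\bigotimes_iK_i\preceq\bigotimes_iK_i'$. Index these tensor products by subsets of $[n]$. Their entries are $\mathbb E[W^AW^B\mid Z]$ and $5^{|A\cap B|}U^{A\triangle B}$, respectively. Taking expectations and restricting to $\mathcal D$ yields

$$\big(\mathbb E[W^AW^B]\big)_{A,B\in\mathcal D}\preceq G.$$

Since $|Y|\le1$, every vector $v$ satisfies

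$$(v^\top c)^2=\Big(\mathbb E\Big[Y\sum_Av_AW^A\Big]\Big)^2\le\mathbb E\Big(\sum_Av_AW^A\Big)^2\le v^\top Gv.\qquad∎$$

### A.2 Proofs of Proposition 4 and Lemma 3

*Proof of Proposition 4.* For (i), put $S=\beta^\top(I+G)\beta=\beta^\top c$. Lemma 14 gives $S^2\le\beta^\top G\beta\le S$. Hence $\|\beta\|_2^2\le S\le1$.

For (ii), let $j$ be the common size of the sets in $\mathcal D$, and put $F=(I+G)^{-1}$. Condition on $a$ and on all $b_i$ with $i\notin T$. By Lemma 14, this fixes $F$. Cauchy–Schwarz gives $F_{AA}(I+G)_{AA}\ge1$, so

$$F_{AA}\ge(1+5^j)^{-1}\ge6^{-j}. \tag{5}$$

We have $\mathbb E[X_iW_i\mid Z]=1-m_ip_i=1-p_i^2+p_iU_i$. Expanding $f$ therefore gives

$$\beta_A=\sum_{B\in\mathcal D}F_{AB}\sum_V\hat f(V)\;\mathbb E\Big[\prod_{i\in V\setminus B}p_i\prod_{i\in B\setminus V}U_i\prod_{i\in V\cap B}(1-p_i^2+p_iU_i)\Big]. \tag{6}$$

This is a polynomial in $(b_i)_{i\in T}$ of degree at most two in each variable. We compute its coefficient $\kappa$ on the monomial

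$$\prod_{i\in A}b_i^2\prod_{i\in T\setminus A}b_i .$$

A square $b_i^2$ occurs only in the last product in (6), where its coefficient is $-1$. A contributing term must thus have $A\subseteq V\cap B$. Since $|B|=|A|$, this forces $B=A$.

For $i\in T\setminus A$, the factor $b_i$ must then come from $p_i$. This requires $i\in V$ and contributes the coefficient one. Consequently,

$$\kappa=(-1)^jF_{AA}\sum_{V\supseteq T}\hat f(V)\,\mathbb E\,p^{V\setminus T}=(-1)^jF_{AA}\,\mathbb E\,\partial_Tf(X). \tag{7}$$

The right side does not depend on $(b_i)_{i\in T}$. Apply Lemma 13 with $d=|T|$, and use (5) and $j\le|T|$. This proves (3) conditionally. Averaging over the conditioned parameters completes the proof. ∎

*Proof of Lemma 3.* Let $\hat m\in[-1,1]^n$ be the empirical mean. Form $\hat c$ and $\hat G$ from (1), using empirical averages and $X-\hat m$ in place of $W$.

Each product has at most $2k$ centered factors, all bounded by $2$. Replacing $m$ by $\hat m$ changes it by at most $2k\,4^k\|\hat m-m\|_\infty$. Apply Hoeffding's inequality to the coordinates of $X$ and to the products centered at $m$. For any $\zeta\in(0,1)$, a sample of size $\mathrm{poly}(2^k/\zeta)\log(n|\mathcal D|/\eta)$ makes every entry of $\hat c$ and $\hat G$ accurate to $\zeta$, with probability at least $1-\eta$.

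Take $\zeta=\tau/(4|\mathcal D|)$. Then $\|\hat c-c\|_2\le\tau/4$ and $\|\hat G-G\|_{\rm op}\le\tau/4$. Since $G\succeq0$, we have $\|(I+\hat G)^{-1}\|_{\rm op}\le2$. For $\hat\beta=(I+\hat G)^{-1}\hat c$,

$$\hat\beta-\beta=(I+\hat G)^{-1}\big[(\hat c-c)-(\hat G-G)\beta\big].$$

The proof of Proposition 4(i) applies to any family, so $\|\beta\|_2\le1$. Hence $\|\hat\beta-\beta\|_2\le\tau$. ∎

### A.3 Proof of Lemma 5

*Proof.* Let $k\ge2$ be the smallest integer with $s(k+2)(1-\sigma/2)^{k/2}\le\sqrt\varepsilon/4$. Let $K$ be the smallest integer with $s2^k(3/4)^K\le\sqrt\varepsilon/8$, and put $\gamma=\sqrt\varepsilon/(8s2^K)$. These parameters have the stated orders. The bound $\sum_T|\hat f(T)|\le s$ gives $|\mathcal T|\le s/\gamma$. Norms below are in $L^2(D_\theta)$.

We first truncate the degree. Let $I_L$ be a conjunction of length $d>k$, with signs $e_i$. For real $\omega$,

$$\mathbb E\,|I_L(e^{\mathrm i\omega}X)|^2=\mathbb E\prod_{i\in L}\frac{1+e_ip_i\cos\omega}{2}\le(1-\sigma/2)^d .$$

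The homogeneous part of $I_L$ of degree $j$ equals $\frac1{2\pi}\int_0^{2\pi}I_L(e^{\mathrm i\omega}x)e^{-\mathrm ij\omega}\,d\omega$. By Minkowski's inequality, its norm is at most $(1-\sigma/2)^{d/2}$. The same bound holds for $I_L$ itself.

Let $f^{\le k}$ be the part of $f$ of degree at most $k$. Truncation leaves conjunctions of length at most $k$ unchanged, so

$$\|f-f^{\le k}\|\le s(k+2)(1-\sigma/2)^{k/2}\le\sqrt\varepsilon/4 .$$

We next remove the coefficients smaller than $\gamma$. At most $s2^K$ sets lie inside the variable set of a conjunction of length at most $K$. The removed coefficients on these sets have total absolute value at most $\gamma s2^K=\sqrt\varepsilon/8$.

All other coefficients come from conjunctions of length $d>K$. Each such conjunction contributes at most

$$2^{-d}\sum_{j\le k}\binom dj\le2^k(3/4)^d$$

to the absolute sum of the coefficients of degree at most $k$. Their total contribution is at most $\sqrt\varepsilon/8$. Thus $|f^{\le k}-f_{\mathcal T}|\le\sqrt\varepsilon/4$ on the cube, and $\|f-f_{\mathcal T}\|\le\sqrt\varepsilon/2$. ∎

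### A.4 Proof of Lemma 6

*Proof.* Put $g=\partial_Tf$. The derivative of a conjunction is either zero or $\pm2^{-|T|}$ times a conjunction. Hence $g$ is a combination of at most $s$ conjunctions with coefficients in $[-1,1]$. Also $|g(0)|=|\hat f(T)|\ge\gamma$. The first two steps hold for every channel.

*Step 1: a large Taylor coefficient.* Put $r=1-\sigma$ and $\varphi(\rho)=\mathbb E\,g(\rho p)$ for $\rho\in\mathbb C$. If $|\rho|\le1/r$, then $|\rho p_i|\le1$, so $|\varphi(\rho)|\le s$. By multilinearity,

$$\varphi(\rho)=\sum_{l\ge0}\varphi_l(\rho-1)^l,\qquad\varphi_l=\sum_{|B|=l}\mathbb E\big[p^B\partial_Bg(p)\big]. \tag{8}$$

Consider the Möbius map

$$\rho(w)=\frac1r\cdot\frac{r-w}{1-rw}=1-\frac{(1/r-r)\,w}{1-rw}.$$

It sends the closed unit disc onto the disc of radius $1/r$, with $\rho(0)=1$ and $\rho(r)=0$. Write $\varphi(\rho(w))=\sum_j\psi_jw^j$. Cauchy's estimate gives $|\psi_j|\le s$.

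Let $J$ be the smallest integer with $sr^J/\sigma\le\gamma/2$, and put $\Phi=\max_{l<J}|\varphi_l|$. On $|w|=1/2$ we have $|\rho(w)-1|\le1/r-r\le7/12$. Only indices $l\le j$ contribute to $\psi_j$. Cauchy's estimate on this circle therefore gives, for $j<J$,

$$|\psi_j|\le2^j\,\Phi\sum_{l\ge0}(7/12)^l\le3\cdot2^j\Phi .$$

Evaluating at $w=r$ yields

$$\gamma\le|\varphi(0)|\le3\cdot2^J\Phi+sr^J/\sigma .$$

Thus some $l<J$ satisfies $|\varphi_l|\ge2\gamma_1$, where $\gamma_1=\gamma/(12\cdot2^J)$.

*Step 2: a large term from a fixed family.* Let $K$ be the smallest integer with $s(2/\sigma)^J(1-\sigma/4)^K\le\gamma_1$. Let $\mathcal B$ consist of all subsets of the variable sets of those conjunctions of $g$ that have length at most $K$. This family does not depend on $\theta$, and $|\mathcal B|\le s2^K$.

For a conjunction $I_L$ of length $d>K$, the binomial theorem gives

$$\sum_{|B|=l}|\partial_BI_L(p)|\le\binom dl2^{-l}(1-\sigma/2)^{d-l}\le(2/\sigma)^l(1-\sigma/4)^d .$$

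Sets outside $\mathcal B$ therefore contribute at most $\gamma_1$ to $\varphi_l$ in (8). Hence some $B\in\mathcal B$ satisfies $|\mathbb E[p^B\partial_Bg(p)]|\ge\gamma_2$, where $\gamma_2=\gamma_1/(s2^K)$.

Expand $p^B=\sum_{B'\subseteq B}a^{B'}b^{B\setminus B'}Z^{B'}$. The absolute values of the coefficients sum to $\prod_{i\in B}(a_i+|b_i|)\le1$. It follows that

$$\max_{B'\subseteq B\in\mathcal B}|H_{B,B'}|\ge\gamma_2,\qquad H_{B,B'}=\mathbb E\big[Z^{B'}\partial_Bg(p)\big]. \tag{9}$$

*Step 3: anti-concentration.* Fix one of the at most $s3^K$ pairs $(B,B')$. Condition on all channel parameters except $(a_i)_{i\in B'}$ and $(b_i)_{i\in B\setminus B'}$. This fixes $H_{B,B'}$, because $\partial_Bg$ does not involve the coordinates in $B$.

The function $\mathbb E\,g(p)$ is multilinear in the free variables $a_i-(1-3\sigma)$ and $b_i$, which are uniform on $[-\sigma,\sigma]$. The coefficient of their product is $H_{B,B'}$. Apply Lemma 13 with $\eta'=\eta/(s3^K)$, take a union bound over the pairs, and use (9). With probability at least $1-\eta$,

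$$|\mathbb E\,g(p)|\ge(\eta')^4(\sigma^2/32)^K\gamma_2 . \tag{10}$$

Both $J$ and $K$ are $O_\sigma(\log(2s/\gamma))$. The right side of (10) is therefore at least $(\gamma\eta/(2s))^{C_\sigma}$ for a suitable $C_\sigma$. ∎

### A.5 Proofs of Theorem 7 and Its Corollaries

*Proof of Theorem 7.* Take $k,\gamma,\mathcal T$ from Lemma 5. There are at most $N_0=2^ks/\gamma$ pairs $(A,T)$ with $\emptyset\ne A\subseteq T\in\mathcal T$. Set

$$\eta=\frac{\delta}{6kN_0},\qquad\tau=\frac12\,\eta^4\Big(\frac{\sigma^2}{192}\Big)^k\Big(\frac{\gamma\eta}{2s}\Big)^{C_\sigma}. \tag{11}$$

Then $\log(1/\tau)=O_\sigma(\Lambda)$.

Consider round $e$, and condition on the earlier channels and examples. This fixes $\mathcal D_e$ and leaves the law of the channel of source $e$ unchanged. For each pair $(A,T)$ as above with $A\in\mathcal D_e$, Proposition 4(ii) and Lemma 6 give $|\beta_A|\ge2\tau$ except with probability $2\eta$. Over all pairs and all $R\le k$ rounds, the failure probability is at most $\delta/3$.

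Run each call to Screen with failure probability $\delta/(3k^2)$. With probability at least $1-2\delta/3$, no call aborts, and every member of $\mathcal D_e$ that lies inside a member of $\mathcal T$ belongs to $\mathcal L_e$.

On this event, we claim that $\mathcal D_e$ contains every nonempty $A\subseteq T\in\mathcal T$ with $|A|\le tq^{e-1}$. This holds for $e=1$ by definition. A nonempty subset of $T$ of size at most $tq^e$ is a union of at most $q$ nonempty subsets of size at most $tq^{e-1}$. By induction these lie in $\mathcal D_e$, and hence in $\mathcal L_e$. Their union lies in $\mathcal D_{e+1}$, which proves the claim. Since $tq^R\ge k$,

$$\mathcal T\subseteq\mathcal D_{R+1}\cup\{\emptyset\}.$$

Thus $f_{\mathcal T}$ is feasible in Step 3.

Up to an additive constant independent of $w$, the error $\mathbb E(h_w(X)-f(X))^2$ equals

$$\sum_{T,T'}w_Tw_{T'}\,\mathbb E[X^TX^{T'}]-2\sum_Tw_T\,\mathbb E[YX^T]. \tag{12}$$

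By Hoeffding's inequality, $O(s^4\varepsilon^{-2}\log((|\mathcal D_{R+1}|+2)/\delta))$ examples estimate all these moments to accuracy $\varepsilon/(12s^2)$, except with probability $\delta/3$. The empirical version of (12) is then accurate to $\varepsilon/4$ for all $\|w\|_1\le s$. Minimize this convex quadratic to accuracy $\varepsilon/4$, which takes time polynomial in $|\mathcal D_{R+1}|$, $s/\varepsilon$ and the sample size. Comparison with $f_{\mathcal T}$ gives

$$\mathbb E(h(X)-f(X))^2\le\frac\varepsilon4+2\cdot\frac\varepsilon4+\frac\varepsilon4=\varepsilon .$$

Finally, $|\mathcal D_1|\le n^t$ and $|\mathcal L_e|\le4k/\tau^2$. Hence $|\mathcal D_{e+1}|\le(4k/\tau^2)^q=\exp(O_\sigma(q\Lambda))$. Lemma 3 gives the running time. ∎

*Proof of Corollary 8.* Take $R=1$, $t=\lceil k/\sqrt{\log n}\rceil$ and $q=\lceil k/t\rceil$. Then $q\le\min\{k,\lceil\sqrt{\log n}\rceil\}$. If $k\le\sqrt{\log n}$, then $t=1$. Otherwise $t\le2k/\sqrt{\log n}$, so $n^t\le\exp(2k\sqrt{\log n})$. Apply Theorem 7 and $k=O_\sigma(\Lambda)$. ∎

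*Proof of Corollary 9.* Apply Theorem 7 with $t=1$, $q=2$ and $R=\lceil\log_2k\rceil$. ∎

*Proof of Corollary 10.* Within this proof, $k$ is the number of coordinates of the junta. Put $\mu=(\sigma/2)^k$. Apply Corollary 8 with $s=2^k$, $\varepsilon=\sigma\mu/12$ and $\delta=1/300$, and let $\bar h=\mathrm{sign}\,h$.

Write $X^{\oplus i}$ for $X$ with bit $i$ flipped. Given $Z$, flipping one bit changes the probability of a point by a factor of at most $2/\sigma$. The law of $X^{\oplus i}$ is therefore bounded by $(2/\sigma)D_\theta$. Consequently,

$$\big|\mathbb P\{\bar h(X)\ne\bar h(X^{\oplus i})\}-\mathbb P\{f(X)\ne f(X^{\oplus i})\}\big|\le\varepsilon(1+2/\sigma)\le\mu/4 .$$

Every assignment to at most $k$ coordinates has probability at least $\mu$. The second probability is thus at least $\mu$ if $i$ is relevant, and zero otherwise. Estimating the first probability to accuracy $\mu/8$ for every $i$ identifies the relevant coordinates.

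Since $f$ is $\{-1,1\}$-valued and $|Y|\le1$, we have $Y=f(X)$ almost surely. A further $O((k+1)/\mu)$ examples reveal the truth table. Each of the last two steps can be run with failure probability at most $1/300$. ∎

### A.6 Proof of Theorem 11

*Proof.* Let $f=1$ when the formula is true and $f=-1$ otherwise. Put

$$r=\lceil s\log(8/\varepsilon)\rceil,\qquad\xi=\frac{\varepsilon}{16r},$$

and let $k$ be the smallest integer with $s(1-\sigma/2)^k\le\varepsilon/8$. Call a term short if its length is at most $k$. The probability that some other term is satisfied is at most $\varepsilon/8$.

*Step 1: shorten the terms.* Fix a channel. Identify a conjunction $\alpha$ with a partial assignment. Let $X[\alpha]$ be $X$ overwritten by $\alpha$, and put $N(\alpha)=\mathbb P\{f(X[\alpha])=-1\}$. Every term of $f$ has $N=0$. For each short term, choose a smallest sub-conjunction $\alpha$ with

$$N(\alpha)\le\xi\,3^{-|\alpha|}.$$

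Call these the selected conjunctions. Each satisfies $\mathbb P\{X\text{ satisfies }\alpha,\ f(X)=-1\}\le\xi$. Together they cover the positive examples except for mass $\varepsilon/8$.

Suppose a selected $\alpha$ assigns the value $e_i$ to coordinate $i$. Let $\alpha_0$ omit this literal, and let $\alpha_1$ reverse it. The point $X[\alpha_0]$ equals either $X[\alpha]$ or $X[\alpha_1]$, so $N(\alpha_0)\le N(\alpha)+N(\alpha_1)$. Minimality gives $N(\alpha_0)>3\xi\,3^{-|\alpha|}$. With $H_{\alpha,i}=\mathbb E\,\partial_if(X[\alpha_0])$, we obtain

$$e_iH_{\alpha,i}=N(\alpha_1)-N(\alpha)\ge N(\alpha_0)-2N(\alpha)\ge\xi\,3^{-k}. \tag{13}$$

*Step 2: screen the variables.* The selection depends on $\theta$, so we consider all pairs $(\alpha,i)$ in which $\alpha$ is a sub-conjunction of a short term and $i$ is one of its variables. There are at most $N_1=sk2^k$ pairs. Put $\eta=\delta/(6N_1)$.

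Fix a pair, and let $B$ be the variable set of $\alpha_0$. Condition on the channel parameters outside $B$, which fixes $H_{\alpha,i}$. The function $\mathbb E\,\partial_if(p)$ is a polynomial in $u_j=a_j-(1-3\sigma)$ and $b_j$ for $j\in B$. It is affine in each pair $(u_j,b_j)$, so it has at most $3^k$ monomials.

At the point $a_j=0$, $b_j=e_j$, this polynomial equals $H_{\alpha,i}$, and all its variables have absolute value at most one. Some coefficient is therefore at least $3^{-k}|H_{\alpha,i}|$ in absolute value. Lemma 13 gives, except with probability $\eta$,

$$|\mathbb E\,\partial_if(X)|\ge\eta^4(\sigma^2/32)^{2k}\,3^{-k}|H_{\alpha,i}| .$$

Apply Proposition 4(ii) to the family of all singletons, with $A=T=\{i\}$. Take a union bound over the pairs and use (13). With probability at least $1-\delta/3$, every variable of every selected conjunction satisfies $|\beta_{\{i\}}|\ge2\tau$, where now

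$$\tau=\tfrac12\,\eta^8\,\xi\,9^{-k}(\sigma^2/192)^{2k+1}.$$

Run Screen on the singletons with failure probability $\delta/3$. If both events occur, it returns at most $4/\tau^2=\exp(O_\sigma(\Lambda))$ variables, including all variables of the selected conjunctions.

*Step 3: fit a cover.* List all conjunctions of length at most $k$ on the returned variables. Their number is $M\le(8/\tau^2+1)^k=\exp(O_\sigma(k\Lambda))$. Draw $O(\xi^{-2}r\log(2M/\delta))$ fresh examples. Except with probability $\delta/3$, every disjunction of at most $r$ listed conjunctions has empirical false-positive and false-negative masses within $\xi$ of their true values.

Call a listed conjunction admissible if its empirical false-positive mass is at most $2\xi$. The selected conjunctions are admissible. There are at most $s\le r$ of them, and they leave empirical positive mass at most $\varepsilon/8+\xi\le\varepsilon/4$ uncovered.

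For $r$ steps, add the admissible conjunction that covers the most remaining positive mass. If none is admissible, return the empty disjunction. While the uncovered mass exceeds $\varepsilon/4$, each step reduces the excess by a factor of at least $1-1/s$. The final uncovered mass is at most $\varepsilon/4+e^{-r/s}\le3\varepsilon/8$.

The empirical false-positive mass is at most $2r\xi=\varepsilon/8$. The true error is therefore at most $\varepsilon/2+2\xi\le\varepsilon$. The total time is $n^{O(1)}\exp(O_\sigma(k\Lambda))$, and $k=O_\sigma(\log(2s/\varepsilon))$. ∎

### A.7 Proof of Proposition 12

*Proof.* Let $\zeta,Z_2,\dots,Z_k$ be independent uniform signs, and set $Z_1=Z_{k+1}=\dots=Z_n=\zeta$. Take $f(x)=(x_1+x_2\cdots x_k)/2$.

For $i>k$,

$$c_{\{i\}}=\tfrac12\,\mathbb E[p_1U_i]=\tfrac12a_1a_i\ge\tfrac18 .$$

The bits $X_2,\dots,X_k$ are independent of one another and of the remaining bits, and $X_j$ has mean $b_j$. For $2\le i\le k$, this gives

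$$|c_{\{i\}}|=\tfrac12(1-b_i^2)\prod_{2\le j\le k,\ j\ne i}|b_j|\le\tfrac12\sigma^{k-2}.\qquad∎$$
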